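# Element-wise functions in place: parity decides the ancilla cost of quantum nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for transformer inference apply nonlinear functions to the entries of a block-encoded $n$-qubit matrix. Existing circuits for this step copy the data register, and the most compact one uses $O(n\log\ell)$ extra qubits for a polynomial of degree $\ell$. In this work, we ask how many copies are needed and settle the question for real matrices. Odd polynomials need none: a randomly drawn circuit applies them with $O(\ell)$ queries and logarithmically many extra qubits. Every other polynomial without constant term needs exactly one, and saving a constant fraction of its $n$ qubits costs exponentially many queries. In particular, the Hadamard product of three matrices can be computed in place, while that of two cannot. If one fixed circuit must serve all inputs, one copy is necessary and sufficient for every nonlinear polynomial.

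## I. Introduction

Neural networks alternate matrix products with functions that act on individual entries. On a fault-tolerant quantum computer, the matrix products are handled by block encodings [2]. For the entries, the quantum transformer of Guo et al. [1] introduces a subroutine built from Hadamard products [3]. Its circuit copies the $n$-qubit index register, applies one factor to each copy, and compares the results. A polynomial of degree $\ell$ thus takes $\ell-1$ additional registers, a substantial cost when logical qubits are scarce.

Rossi and Sarkar [4] lowered this cost to $O(\log\ell)$ registers, and Vasconcelos and Gilyén [5] made the count explicit as $(n+2)\lceil\log\ell\rceil$ qubits. Yang et al. [6] traded ancillas for depth. Nonlinear transformations of state amplitudes also use a second register [7, 8]. Ancilla lower bounds are known for restricted circuit families that multiply or add block encodings [5, 9]. Ref. [4] also contains space lower bounds for element-wise transforms. We have not compared these with our bound for fixed circuits (Theorem 7), and the two may overlap. Classical randomness has been used to save qubits in other linear algebra tasks [10].

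In this work, we show that the number of additional registers is always zero or one, and that the parity of the function decides between them. We give the circuits and matching lower bounds, both with and without classical randomness. The lower bounds allow arbitrary gates and constant error.

## II. Results

Let $U$ be a block encoding, with $a$ ancillas, of a real $N\times N$ matrix $A$, where $N=2^n$ and $\|A\|\le1$. The target is a block encoding of the matrix $f\circ(A)$ with entries $f(A_{ij})$. We call a qubit *extra* if it is used in addition to the $n+a$ qubits of $U$, even temporarily. A *random* circuit is drawn without knowledge of $U$ and must, for each $U$, be accurate in spectral norm with probability at least $2/3$. A *fixed* circuit must be accurate for every $U$.

**Theorem 1 (Ancilla cost of element-wise functions, informal).** *Fix a real polynomial $f$ with $f(0)=0$. Allow $\mathrm{poly}(n)$ queries, a $\mathrm{poly}(n)$ encoding factor, and a small constant or inverse-polynomial error. Up to an additive $O(\log n)$, the minimum number of extra qubits is as follows.*

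| Function $f$ | Random circuit | Fixed circuit |
|---|---|---|
| Linear | $0$ | $0$ |
| Odd and nonlinear | $0$ | $n$ |
| Not odd | $n$ | $n$ |

### A. Quantum linear algebra in place

The smallest example already shows the role of parity.

**Theorem 2 (Hadamard products, informal).** *For fixed $\ell$, a random circuit for $A_1\circ\cdots\circ A_\ell$ needs only $O(\log n)$ extra qubits if $\ell$ is odd. If $\ell$ is even, the minimum is $n\pm O(\log n)$.*

Hence the $n$ qubits in the two-factor circuit of Ref. [1] are optimal, although a third factor makes them unnecessary.

### B. Transformer building blocks

*Activation functions.* Through polynomial approximation, $\tanh$, $\mathrm{erf}$ and $\sin$ can be applied in place. GELU and ReLU require a second register, even when the input is a single vector.

*Self-attention.* Preparing the softmax state of one row requires a second register once the inverse temperature reaches $\ln N$. This statement does not cover the normalization of Ref. [1], where the inverse temperature is one.

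### C. Runtime

The random circuits make $O(\ell)$ queries, and their gate count is polynomial in $n,a,\ell$ and $\log(1/\epsilon)$. Their encoding factor is at most the sum of the absolute coefficients of $f$, which is the factor in Refs. [1, 4].

The fixed circuit with one additional register makes polynomially many queries, but it uses lookup tables that we do not implement efficiently. With two additional registers, we obtain a fixed circuit that is exact and efficient for every degree.

## III. Discussion

The choice between an odd activation and GELU changes the width of a quantum layer by a full register. Randomness is a mild price for this saving. The failure probability $\delta$ enters the qubit count only through $\log\log(1/\delta)$. By a union bound, a single draw therefore serves all input circuits of a given polynomial size over a finite gate set.

Our results concern real matrices and unitary circuits. They cover post-selection, but not adaptive measurements with unlimited classical memory. We leave open whether exact circuits need a second additional register, and whether the fixed circuit with one can be made gate-efficient.

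## IV. Methods

### A. Proof sketch of the upper bounds

View $A_{ij}$ as the amplitude for crossing from column $j$ to row $i$. One register can cross three times, $j\to i\to j\to i$. Random Pauli-$Z$ strings cancel all paths that fail to retrace their steps:

$$
\mathbb E_{z,w}\;Z^zA_3Z^wA_2^{\top}Z^zA_1Z^w=A_1\circ A_2\circ A_3. \tag{1}
$$

Such averages are standard in the calculus of random diagonal matrices [11]. We replace the full average by a small sample, in the spirit of Alon and Roichman [12], and store only the index of the sample. For a general odd polynomial, the middle crossing becomes a quantum singular value transformation (QSVT) of a hashed submatrix. The outer crossings play the role of the importance weighting in Ref. [8].

A fixed circuit instead carries a tag of about $n$ bits. At first the tag is the column index. Over $n$ round trips, we exchange it bit by bit for the row index. It remains nearly injective on the large entries because random maps are lossless condensers [13].

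### B. Proof sketch of the lower bound

Let $A=t|i\rangle\langle0|$ with $i$ unknown. With few extra qubits, the states in which the circuit can query column $0$ span a small subspace. For most $i$, the states associated with row $i$ are nearly orthogonal to it. The reflection about this subspace changes the sign of $t$ and also the sign of the output amplitude. A hybrid argument in the style of Ref. [14] then shows that this amplitude is nearly odd in $t$.

---

# Supplementary Material

## I. Preliminary

### A. Notation

Matrix indices are $n$-bit strings, and logarithms have base two. We set $Z^z|i\rangle=(-1)^{z\cdot i}|i\rangle$ and write $|+\rangle$ for the uniform superposition. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the supremum norm of a function on $[-1,1]$. For a polynomial $p$ of degree $d$, Markov's inequality gives $\|p'\|\le d^2\|p\|$. On $[0,1]$, the constant is $2d^2$.

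For a map $h$ on indices, $P^h_\mu$ projects onto the span of $\{|i\rangle:h(i)=\mu\}$. A random map is *$\gamma$-universal* if $\Pr[h(i)=h(i')]\le\gamma$ whenever $i\ne i'$. Given a column map $x$ and a row map $y$, we write

$$
B_{\nu\mu}=P^y_\nu AP^x_\mu .
$$

A *matching* is a set of cells $(i,j)$ with distinct rows and distinct columns.

For an odd polynomial $p(t)=tq(t^2)$, let $p^{\rm sv}(B)=Bq(B^\top B)$. For an even polynomial $p(t)=q(t^2)$, let $p^{\rm sv}(B)=q(B^\top B)$.

### B. Quantum procedures

*Products and sums.* Consider $L$ steps, each a unitary followed by the projection of some ancillas onto zero. Their product can be block-encoded by adding an $O(\log L)$-qubit counter of failed projections, and ancillas can be reused between steps [15]. Signed averages of blocks are obtained by a linear combination of unitaries [2].

*Tags.* To *record* $h$ is to XOR its value on the data register into an empty tag register. To *erase* $h$ is to XOR that value into the tag register and project the tag onto zero.

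*QSVT* [2, Corollary 18]. Let $p$ be a real even or odd polynomial of degree $d$ with $\|p\|\le1$, and let $\Pi,\widetilde\Pi$ be projectors. One can block-encode $p^{\rm sv}(\widetilde\Pi U\Pi)$, on the range of $\Pi$, with $d$ queries, $O(d)$ projector-controlled NOT gates and $O(1)$ more qubits. Our projectors test that the $a$ ancillas are zero and that the hash of the data equals a tag. This applies $p^{\rm sv}(B_{\nu\mu})$ or $p^{\rm sv}(B_{\nu\mu}^\top)$ controlled on the tags $\mu,\nu$. Here $U^\dagger$ encodes $A^\top$ because $A$ is real.

*Sign polynomial* [2, Lemma 25]. For $\tau,\xi\in(0,1/2)$, there is an odd polynomial $s$ of degree $O(\tau^{-1}\log(1/\xi))$ with $\|s\|\le1$ and $|s(t)-\operatorname{sgn}t|\le\xi$ for $\tau\le|t|\le1$.

## II. Problem formulations

**Definition 1 (Input and circuits).** The input is a unitary $U$ on $a+n$ qubits, with $a\ge1$, such that $A=\langle0^a|U|0^a\rangle$ is real. A circuit with $m$ extra qubits and $T\ge1$ queries is a product

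$$
\mathcal C=W_TO_T\cdots W_1O_1W_0,\qquad O_k=U\otimes Q_k^++U^\dagger\otimes Q_k^-+I\otimes Q_k^0 .
$$

The $W_k$ are arbitrary unitaries independent of $U$. The projectors $Q_k^+,Q_k^-,Q_k^0$ act on the extra qubits and sum to the identity. We write $[\mathcal C]=\langle0^{a+m}|\mathcal C|0^{a+m}\rangle$.

**Problem 1 (Random circuit).** Given $f$, an encoding factor $C$, and $\epsilon,\delta$, find a distribution over circuits such that, for every input $U$,

$$
\Pr\big[\|f\circ(A)-C[\mathcal C]\|\le\epsilon\big]\ge1-\delta .
$$

**Problem 2 (Fixed circuit).** Find one circuit with $\|f\circ(A)-C[\mathcal C]\|\le\epsilon$ for every input $U$.

For a real polynomial $f(t)=\sum_{k=1}^\ell c_kt^k$, write

$$
f(t)=c_1t+t^2g_{\rm o}(t)+t^2g_{\rm e}(t),\qquad C_f=|c_1|+\|g_{\rm o}\|+\|g_{\rm e}\|\le\sum_k|c_k|,
$$

where $g_{\rm o}$ is odd and $g_{\rm e}$ is even. For $\epsilon,\delta\in(0,1/2)$, let $\kappa=\log\big(2n\ell\log(2/\delta)/\epsilon\big)$. We call a circuit *efficient* if it uses $\mathrm{poly}(n,a,\ell,\log\frac1\epsilon,\log\frac1\delta)$ one- and two-qubit gates.

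## III. Main results

We first give the constructions and then the lower bounds. Four auxiliary lemmas are proved in Section IV.

### A. Hadamard products

**Theorem 3 (Hadamard product of block-encoded matrices).** *Given inputs encoding $A_1,\dots,A_\ell$, an efficient random circuit encodes $A_1\circ\cdots\circ A_\ell$ with factor $1$, error $\epsilon$ and failure probability $\delta$. It queries each input once. It uses $O(\kappa)$ extra qubits for odd $\ell$ and $n+O(\kappa)$ for even $\ell$.*

*Proof.* The $(i,j)$ entry of the product in Eq. (1) is

$$
\sum_{k,l}(-1)^{z\cdot(i\oplus l)+w\cdot(k\oplus j)}(A_3)_{ik}(A_2)_{lk}(A_1)_{lj}.
$$

Averaging over uniform $z,w$ leaves only $l=i$ and $k=j$. This proves Eq. (1).

For odd $\ell$, set $M_1=A_1$ and $M_{u+2}=Z^zA_{u+2}Z^wA_{u+1}^\top Z^zM_uZ^w$, with fresh $z,w$ at each step. Let $\sigma\in\mathbb F_2^{(\ell-1)n}$ collect these strings. Then $\|M_\ell(\sigma)\|\le1$, and the mean of $M_\ell$ is the Hadamard product.

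Lemma 3 approximates this mean by an average over seeds $\sigma_{1,r_1}\oplus\cdots\oplus\sigma_{K,r_K}$. We hold $(r_1,\dots,r_K)$ in uniform superposition on $O(\kappa)$ qubits. The seed itself is never stored. Since $Z^{z\oplus z'}=Z^zZ^{z'}$, each phase gate is a product over all pairs $(u,r)$ of known Pauli strings, controlled on $r_u=r$. There are polynomially many pairs, and a multiply controlled gate needs only $O(1)$ work qubits. The product of the $\ell$ factors costs $O(\log\ell)$ more qubits.

For even $\ell$, record the identity map to copy the data register. Apply the product of the first $\ell-1$ factors to the data and $A_\ell$ to the copy. Erasing the copy gives the Hadamard product, as in Ref. [1]. ∎

### B. Element-wise functions with random circuits

**Theorem 4 (Element-wise polynomial, random circuit).** *Problem 1 has an efficient solution with factor $C_f$, error $C_f\epsilon$ and $O(\ell)$ queries. It uses $O(\kappa)$ extra qubits if $f$ is odd, and $n+O(\kappa)$ otherwise.*

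*Proof.* By a linear combination of at most three terms, it suffices to treat $f(t)=t^2g(t)$, where $\|g\|\le1$ and $g$ has definite parity. Let $h$ be a $\gamma$-universal random map.

*Odd $g$.* Take $x=y=h$ and perform these steps:

1. Record $\mu=h(\cdot)$, apply $Z^zAZ^w$, and record $\nu=h(\cdot)$.
2. Apply $g^{\rm sv}(B_{\nu\mu})^\top$.
3. Erase $\mu$, apply $Z^zAZ^w$, and erase $\nu$.

The resulting contraction is

$$
M(h,z,w)=\sum_{\mu,\nu}Z^zP^h_\nu AZ^w\,g^{\rm sv}(B_{\nu\mu})^\top\,Z^zAP^h_\mu Z^w .
$$

By Eq. (1), its mean over $z,w$ has entries $A_{ij}^2\langle i|g^{\rm sv}(B_{h(i)h(j)})|j\rangle$. Lemmas 2 and 1 give $\|\mathbb EM-f\circ(A)\|\le\ell^2\sqrt{2\gamma}$.

*Even $g$.* Take $x$ to be the identity and $y=h$. Record $x$, apply $A$, and record $y$. The input $|j\rangle$ becomes $\sum_\nu P^h_\nu A|j\rangle\otimes|j,\nu\rangle$.

The vector $P_\nu^hA|j\rangle$ is the only nonzero column of $B_{\nu j}$. Applying $g^{\rm sv}(B_{\nu j}^\top)$ therefore multiplies it by $g(t_{\nu j})$, where $t_{\nu j}=\|P^h_\nu A|j\rangle\|$. Now erase $y$, apply $A$ to the register holding $j$, and erase that register. The resulting contraction $M(h)$ has entries $A_{ij}^2\,g(t_{h(i)j})$. Since

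$$
\mathbb E\big|t_{h(i)j}-|A_{ij}|\big|\le\big(\mathbb E[t_{h(i)j}^2-A_{ij}^2]\big)^{1/2}\le\sqrt\gamma,
$$

Markov's inequality and Lemma 1 give

$$
\|\mathbb EM-f\circ(A)\|\le\ell^2\sqrt\gamma. \tag{2}
$$

*Sampling.* In both cases, let $h$ be a uniform linear map $\mathbb F_2^n\to\mathbb F_2^b$, with $b=\lceil\log(8\ell^4/\epsilon^2)\rceil$. Then $\gamma=2^{-b}$, and the errors above are at most $\epsilon/2$. Apply Lemma 3 to the seed $(h,z,w)$ with error $\epsilon/2$. XORing $(h+h')(j)$ into a tag is the same as XORing $h(j)$ and then $h'(j)$. All seeded gates can thus be implemented as in Theorem 3. The tags occupy $2b$ qubits in the odd case and $n+b$ in the even case. ∎

**Remark 1.** Take $h$ to be the identity and $z=w=0$. Then $B_{ij}=A_{ij}|i\rangle\langle j|$, and both constructions are exact. This solves Problem 2 efficiently with zero error, $O(\ell)$ queries and $2n+O(1)$ extra qubits.

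**Remark 2.** For $f(t)=c_1t+t^2g(t)$, Lemma 1 turns a uniform approximation of $g$ into a spectral-norm approximation of $f\circ(A)$. If $f$ is analytic near $[-1,1]$, degree $O(\log(1/\epsilon))$ suffices, and parity can be preserved. This covers $\tanh$, $\mathrm{erf}$, $\sin$ and GELU.

### C. Element-wise functions with a fixed circuit

**Theorem 5 (Element-wise polynomial, fixed circuit).** *Problem 2 has a solution with factor $C_f$, error $C_f\epsilon$, $n+O(\log(n\ell/\epsilon))$ extra qubits and $O(n\ell^2\epsilon^{-1}\log(n/\epsilon))$ queries.*

*Proof.* Again let $f(t)=t^2g(t)$ with $\|g\|\le1$. Take the maps $x_k,y_k$ of Lemma 4, and hold their seed $r$ in uniform superposition. For even $g$, use Eq. (2) with $h=y_0$ and $\gamma=\epsilon^2/\ell^4$.

Now let $g$ be odd. Let $s$ be the sign polynomial for parameters $\tau,\xi$, and let $d$ be its degree. Below, $B_{\nu\mu}$ refers to the two maps currently recorded. The circuit is:

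1. Record $x_0$, apply $A$, record $y_0$, and apply $g^{\rm sv}(B_{\nu\mu})^\top$.
2. For $k=1,\dots,n$:
   - erase $x_{k-1}$, record $x_k$, and apply $s^{\rm sv}(B_{\nu\mu})$;
   - erase $y_{k-1}$, record $y_k$, and apply $s^{\rm sv}(B_{\nu\mu})^\top$.
3. Erase $x_n$, apply $A$, and erase $y_n$.

Every step is a contraction, and the two tags together fit in $n+2b$ qubits.

Let $S=\{(i,j):|A_{ij}|\ge\tau\}$. For a vector $c=(c_{ij})$ supported on $S$, define

$$
\mathrm{Col}(c)=\sum c_{ij}|j\rangle|x(j),y(i)\rangle,\qquad \mathrm{Row}(c)=\sum c_{ij}|i\rangle|x(j),y(i)\rangle,
$$

where $x,y$ are the current maps. Replacing $x$ takes $\mathrm{Col}(c)$ exactly to the new $\mathrm{Col}(c)$. Replacing $y$ does the same for $\mathrm{Row}(c)$. We fix a unit input $v$ and measure errors by their root mean square over $r$, denoted $\|\cdot\|_{\rm rms}$.

*Step 1.* Write $tg(t)=q(t^2)$. Then $q(0)=0$ and $\deg q\le\ell/2$, so $|q'|\le\ell^2$ and $|q''|\le\ell^4$ on $[0,1]$. Fix $j$ and put $p_i=A_{ij}^2$. Since $B_{\nu j}$ has a single nonzero column, step 1 maps

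$$
|j\rangle\mapsto\sum_\nu q\Big(\sum_{y_0(i)=\nu}p_i\Big)|j\rangle|j,\nu\rangle .
$$

Let $\chi$ be the sum of $p_ip_{i'}$ over all $i\ne i'$ with $y_0(i)=y_0(i')$. Then $\chi\le1$ and $\mathbb E\chi\le\gamma$.

We have $|q(\alpha+\beta)-q(\alpha)-q(\beta)|\le\ell^4\alpha\beta$ for $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Replacing each $q(\sum p_i)$ by $\sum q(p_i)$ thus changes the vector by at most $\ell^4\chi$. Dropping the terms with $p_i<\tau^2$ changes it by at most $\ell^2\sqrt{\tau^2+\chi}$. Errors for different $j$ are orthogonal. Hence the state after step 1 is within $\ell^2\tau+2\ell^4\sqrt\gamma$ of $\mathrm{Col}(c^{(0)})$, where

$$
c^{(0)}_{ij}=A_{ij}\,g(A_{ij})\,v_j\quad\text{on }S,\qquad\|c^{(0)}\|\le1 .
$$

*Step 2.* Let $\Gamma$ be the tag-controlled operator $s^{\rm sv}(B_{\nu\mu})$. Let $c$ be supported on $S$ and independent of $r$, and put $c'_{ij}=s(A_{ij})c_{ij}$. We claim that

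$$
\|\Gamma\,\mathrm{Col}(c)-\mathrm{Row}(c')\|_{\rm rms}\le4d^2\tau^{-1}\sqrt\gamma\,\|c\|. \tag{3}
$$

First suppose that $c$ is supported on a matching. Order its cells by nonincreasing $|c_{ij}|$. Call a cell a *repeat* if an earlier cell has the same pair of tags. By Lemma 4(b), the expected number of repeats among the first $u$ cells is at most $\gamma u$, for every $u$. Summation by parts gives

$$
\mathbb E\sum_{\rm repeats}|c_{ij}|^2\le\gamma\|c\|^2 .
$$

Both $\mathrm{Col}$ and $\mathrm{Row}$ are isometries on a matching, so the repeats contribute at most $2\sqrt\gamma\|c\|$. The remaining cells have distinct tags, and $\Gamma$ preserves tags. Their errors are therefore orthogonal, and by Lemma 2 they contribute at most $d^2\sqrt{2\gamma}\|c\|$. The sum is at most $4d^2\sqrt\gamma\|c\|$.

In general, each row and column contains at most $\tau^{-2}$ cells of $S$. By König's edge-colouring theorem, $S$ splits into at most $\tau^{-2}$ matchings. The triangle and Cauchy–Schwarz inequalities give Eq. (3). The same proof applies to $\Gamma^\top$ with $\mathrm{Row}$ and $\mathrm{Col}$ exchanged.

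Applying this bound $2n$ times, we reach $\mathrm{Col}(c^{(2n)})$, where $c^{(2n)}_{ij}=s(A_{ij})^{2n}c^{(0)}_{ij}$. The additional error is at most $8nd^2\tau^{-1}\sqrt\gamma$.

*Step 3.* Since $y_n$ is the identity, the last step maps $\mathrm{Col}(c^{(2n)})$ to

$$
\sum_{(i,j)\in S}A_{ij}^2\,g(A_{ij})\,s(A_{ij})^{2n}v_j|i\rangle .
$$

On $S$ we have $|1-s(A_{ij})^{2n}|\le2n\xi$. Outside $S$ we have $|g(A_{ij})|\le\ell^2\tau$. By Lemma 1, this vector is within $2n\xi+\ell^2\tau$ of $f\circ(A)v$.

The block of the circuit is the average over $r$, so its error is at most

$$
2\ell^2\tau+2n\xi+(2\ell^4+8nd^2/\tau)\sqrt\gamma .
$$

This equals $\epsilon$ for $\tau=\epsilon/(8\ell^2)$, $\xi=\epsilon/(8n)$ and $\sqrt\gamma=\epsilon/(4\ell^4+16nd^2/\tau)$. Then $b$ and the seed length are $O(\log(n\ell/\epsilon))$, and the number of queries is $O(\ell+nd)$. ∎

### D. Lower bound from parity

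**Theorem 6 (A second register is necessary).** *Let $f:[-1,1]\to\mathbb R$ be any function. Suppose that $\Delta=|f(t)+f(-t)|-2\epsilon>0$ for some $t$. Every solution of Problem 1 with $\delta\le1/3$ satisfies*

$$
T^3\,2^m\ge2^n\Big(\frac{\Delta}{36C}\Big)^2 .
$$

*This holds for every $a\ge1$, even if $U$ is real and $A$ has at most one nonzero entry, located in column $0$.*

*Proof.* Let $X$ flip the first of the $a$ ancillas. Set

$$
|e\rangle=|10^{a-1}\rangle|0\rangle,\qquad|e_i\rangle=|0^a\rangle|i\rangle,\qquad H_i=|e_i\rangle\langle e|-|e\rangle\langle e_i| .
$$

For $|\theta|\le\pi/2$, the input $U=e^{\theta H_i}X$ encodes $\sin\theta\,|i\rangle\langle0|$.

Fix a circuit, and absorb the controlled $X$ gates into the $W_k$. The $k$-th query becomes $e^{\theta H_i\otimes D_k}$, where $D_k=Q_k^+-Q_k^-$. With $G_k=W_{k-1}\cdots W_0$, we have $\mathcal C=G_{T+1}F_i(\theta)$, where

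$$
F_i(\theta)=e^{\theta H_{i,T}}\cdots e^{\theta H_{i,1}},\qquad H_{i,k}=Y_{i,k}-Y_{i,k}^\dagger,\qquad Y_{i,k}=G_k^\dagger(|e_i\rangle\langle e|\otimes D_k)G_k .
$$

Let $|\psi\rangle$ be the all-zero state. Let $P$ project onto the span of $|\psi\rangle$ and the spaces $G_k^\dagger(|e\rangle\otimes\mathbb C^{2^m})$ for $k\le T$. This projector is independent of $i$, and $\operatorname{tr}P\le T2^m+1$. Put $J=2P-I$ and $\rho=\sqrt{\operatorname{tr}P/N}$.

For each $k$, the projectors $\Pi_{i,k}=G_k^\dagger(|e_i\rangle\langle e_i|\otimes I)G_k$ are mutually orthogonal. Thus $\sum_i\|P\Pi_{i,k}\|^2\le\operatorname{tr}P$, and $\mathbb E_i\|P\Pi_{i,k}\|\le\rho$ for uniform $i$.

Since $Y_{i,k}P=Y_{i,k}$, we have $JY_{i,k}J=-Y_{i,k}+2PY_{i,k}$. Together with $Y_{i,k}=\Pi_{i,k}Y_{i,k}$, this gives

$$
\|JH_{i,k}J+H_{i,k}\|\le4\|P\Pi_{i,k}\| .
$$

Anti-Hermitian matrices satisfy $\|e^H-e^{H'}\|\le\|H-H'\|$. Replacing the $T$ factors one at a time, we obtain

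$$
\mathbb E_i\|JF_i(\theta)J-F_i(-\theta)\|\le2\pi T\rho. \tag{4}
$$

The $(i,0)$ entry of $[\mathcal C]$ is $\omega_i(\theta)=\langle\phi_i|F_i(\theta)|\psi\rangle$, where $|\phi_i\rangle=G_{T+1}^\dagger|e_i\rangle|0^m\rangle$. These vectors are orthonormal, so $\mathbb E_i\|P\phi_i\|\le\rho$. Using $J\psi=\psi$, $J\phi_i=-\phi_i+2P\phi_i$ and Eq. (4), we find

$$
\mathbb E_i|\omega_i(\theta)+\omega_i(-\theta)|\le(2+2\pi T)\rho\le12\sqrt{T^32^m/N}. \tag{5}
$$

Now take $\sin\theta=t$. For each $i$, the random circuit is accurate for both $\theta$ and $-\theta$ with probability at least $1/3$. In that event, $|\omega_i(\theta)+\omega_i(-\theta)|\ge\Delta/C$. Averaging Eq. (5) over the circuit proves the claim. ∎

**Corollary 1 (Subroutines that need a second register).** *Each of the following tasks, with error $1/10$, failure probability $1/3$ and $\mathrm{poly}(n)$ queries, needs $n-O(\log n)$ extra qubits:*

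1. *encoding a Hadamard product of an even number of matrices, with a $\mathrm{poly}(n)$ factor;*
2. *encoding $\mathrm{diag}(\psi)$ from an encoding of a real unit vector $\psi$, with a $\mathrm{poly}(n)$ factor;*
3. *preparing $\sum_k\sqrt{\mathrm{softmax}(\beta A)_{0k}}\,|k\rangle$ for $\beta\ge\ln N$, in Euclidean norm up to a phase, with the ancillas returned to zero.*

*Proof.* For the first task, make all inputs equal and apply Theorem 6 to $f(t)=t^\ell$ at $t=1$. For the second, the inputs $A=\pm|i\rangle\langle0|$ encode $\psi=\pm|i\rangle$, and $\mathrm{diag}(\psi)A=A\circ A$.

For the third, exchange $U$ and $U^\dagger$, so that row $0$ becomes column $0$. Add $|\phi\rangle=G_{T+1}^\dagger|0^a\rangle|+\rangle|0^m\rangle$ to the range of $P$. Then Eq. (4) gives

$$
\mathbb E_i\big|\langle\phi|F_i(\pi/2)-F_i(-\pi/2)|\psi\rangle\big|\le2\pi T\sqrt{(T2^m+2)/N}.
$$

At $\theta=\pi/2$, index $i$ has softmax weight at least $1/2$, so the target has overlap at most $2^{-1/2}+N^{-1/2}$ with $|+\rangle$. At $\theta=-\pi/2$, the overlap is at least $1-1/N$. For $n\ge10$, the gap exceeds $1/4$. The left side therefore has mean at least $\frac13(\frac14-\frac15)$ over the circuit. ∎

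### E. Lower bound for fixed circuits

**Theorem 7 (Randomness is necessary).** *Let $f(t)=c_1t+f_2(t)$ be a real polynomial with $f_2(t)=t^2g(t)\not\equiv0$. Every solution of Problem 2, with any encoding factor, satisfies*

$$
4T2^m+1\ge2^n\,\frac{\|f_2\|-2\epsilon}{\|g\|+\|f_2'\|}.
$$

*Proof.* Choose $t=\sin\theta$ with $|f_2(t)|=\|f_2\|$. For a real projector $P$ on the data register, put

$$
H=\big(|0^a\rangle\langle10^{a-1}|-|10^{a-1}\rangle\langle0^a|\big)\otimes(I-P).
$$

Then $e^{\theta H}X$ encodes $A=t(I-P)$, while $X$ encodes $0$. As before, write the queries as $e^{\theta H\otimes D_k}$.

Run the circuit at $\theta=0$ on $|+\rangle$. Expand the state entering each query in the computational basis of the $a+m$ ancillas. Collect the $2T2^m$ data vectors for which the first $a$ ancillas read $0^a$ or $10^{a-1}$. Let $P$ project onto the span of their real parts, their imaginary parts and $|+\rangle$. Then $\operatorname{tr}P\le4T2^m+1$.

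Each $H\otimes D_k$ annihilates the state entering query $k$. By induction on $k$, the two inputs give the same output on $|+\rangle$. Since $f(0)=0$ and $A|+\rangle=0$, accuracy on both inputs implies

$$
\Big|\frac1N\sum_{i,j}f_2(A_{ij})\Big|=|\langle+|f\circ(A)|+\rangle|\le2\epsilon .
$$

The off-diagonal terms have total absolute value at most $\|g\|\sum P_{ij}^2=\|g\|\operatorname{tr}P$. The diagonal terms sum to $Nf_2(t)$ up to an error of $\|f_2'\|\operatorname{tr}P$. Rearranging proves the claim. ∎

Theorem 1 follows from Theorems 4–7. Theorem 2 follows from Theorem 3 and Corollary 1.

## IV. Technical tools

### A. From entries to the spectral norm

The first lemma is a case of the Schur test.

**Lemma 1.** *If $A$ is real and $\|A\|\le1$, then $\|A\circ A\circ E\|\le\max_{i,j}|E_{ij}|$ for every matrix $E$.*

*Proof.* The rows and columns of $A$ have norm at most one. For unit vectors $u,v$, Cauchy–Schwarz gives

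$$
\sum_{i,j}|u_i|A_{ij}^2|v_j|\le\Big(\sum_{i,j}|u_i|^2A_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}A_{ij}^2|v_j|^2\Big)^{1/2}\le1.\qquad∎
$$

### B. Isolating an entry

**Lemma 2.** *Let $x,y$ be $\gamma$-universal, and not necessarily independent. Let $p$ be an odd polynomial of degree at most $d$ with $\|p\|\le1$. For fixed $i,j$ and $B=B_{y(i)x(j)}$,*

$$
\mathbb E\big\|p^{\rm sv}(B)|j\rangle-p(A_{ij})|i\rangle\big\|^2\le2d^4\gamma .
$$

*The same bound holds for $p^{\rm sv}(B)^\top|i\rangle-p(A_{ij})|j\rangle$.*

*Proof.* Define

$$
\eta^2=\big\|B|j\rangle-A_{ij}|i\rangle\big\|^2+\big\|B^\top|i\rangle-A_{ij}|j\rangle\big\|^2 .
$$

Every other entry of row $i$ or column $j$ survives in $B$ with probability at most $\gamma$. Hence $\mathbb E\eta^2\le2\gamma$.

Let $\widehat B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ and $w_\pm=(|i\rangle,\pm|j\rangle)$. Then $\|(\widehat B\mp A_{ij})w_\pm\|=\eta$. The polynomial $p$ is odd and $d^2$-Lipschitz, so the spectral theorem gives

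$$
\|(p(\widehat B)\mp p(A_{ij}))w_\pm\|\le d^2\eta .
$$

Half the difference of these two vectors is $(p^{\rm sv}(B)|j\rangle-p(A_{ij})|i\rangle,\,0)$. Half their sum gives the transposed statement. ∎

### C. Sampling with a short index

**Lemma 3.** *Let $M$ map $\mathbb F_2^L$ to $N\times N$ contractions. Put $K_0=\lceil\log(2/\epsilon)\rceil$, $\lambda=L+n+\lceil\log(2K_0/\delta)\rceil$ and $K=\lceil\log(2/\epsilon)/\log\lambda\rceil$. Let $R$ be the power of two in $[8\lambda^3,16\lambda^3)$. For independent uniform $\sigma_{u,r}\in\mathbb F_2^L$, with probability at least $1-\delta$,*

$$
\Big\|R^{-K}\sum_{r_1,\dots,r_K=1}^R M(\sigma_{1,r_1}\oplus\cdots\oplus\sigma_{K,r_K})-\mathbb EM\Big\|\le\epsilon .
$$

*The index $(r_1,\dots,r_K)$ has $O(\log(\lambda/\epsilon))$ bits.*

*Proof.* Let $F_0=M-\mathbb EM$ and $F_u(\sigma)=R^{-1}\sum_rF_{u-1}(\sigma\oplus\sigma_{u,r})$. Every $F_u$ has mean zero over $\sigma$. Put $\Lambda_u=\max_\sigma\|F_u(\sigma)\|$, so that $\Lambda_0\le2$.

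We use the matrix Hoeffding inequality [16, Theorem 1.3], applied to Hermitian dilations. It states that an average of $R$ independent, centred $N\times N$ matrices of norm at most $\Lambda$ has norm above $\eta\Lambda$ with probability at most $2Ne^{-R\eta^2/8}$.

Condition on $F_{u-1}$, take $\eta=1/\lambda$, and apply a union bound over $\sigma$. Then $\Lambda_u\le\Lambda_{u-1}/\lambda$, except with probability $2^{L+n+1}e^{-\lambda}\le\delta/K_0$. Since $K\le K_0$, we obtain $\|F_K(0)\|\le2\lambda^{-K}\le\epsilon$ with probability at least $1-\delta$. Finally, $K\log R\le7\log(2/\epsilon)+3\log\lambda+4$. ∎

### D. A chain of nearly injective tags

**Lemma 4.** *Let $0<\gamma<1$ and $b=\lceil\log(2e/\gamma)\rceil$. Let $R$ be the power of two in $[6n/\gamma,12n/\gamma)$, and let $x_0$ and $y_n$ be the identity map. There are maps*

$$
x_k:\{0,1\}^n\to\{0,1\}^{n+b-k}\quad(1\le k\le n),\qquad y_k:\{0,1\}^n\to\{0,1\}^{b+k}\quad(0\le k<n),
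$$

*depending on a uniform seed $r\in\{1,\dots,R\}$, with the following properties.*

*(a) Every map is $\gamma$-universal.*

*(b) For $1\le k\le n$, $k'\in\{k-1,k\}$ and every matching $F$,*

$$
\mathbb E_r\big|\{(x_k(j),y_{k'}(i)):(i,j)\in F\}\big|\ge(1-\gamma)|F| .
$$

*Proof.* Choose all values of the $2n$ maps, for all seeds, independently and uniformly. Suppose that each of $u$ successive events has conditional probability at most $2^{-b}$. By the Chernoff bound, more than $\gamma u$ of them occur with probability at most $(e2^{-b}/\gamma)^{\gamma u}\le2^{-\gamma u}$.

With $u=R$, property (a) fails for a given map and pair of indices with probability at most $N^{-6}$.

Property (b) is immediate for $k'=n$. Otherwise, the cells of a matching receive independent uniform tags of length at least $n+2b-1$. For a given seed, each cell repeats an earlier tag with conditional probability at most $N2^{-(n+2b-1)}\le2^{-b}$. With $u=R|F|$, property (b) fails for given $k,k',F$ with probability at most $N^{-6|F|}$.

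There are at most $N^{2l}$ matchings of size $l$. The total failure probability is therefore at most

$$
2nN^{-4}+2n\sum_{l\ge1}N^{-4l}\le6nN^{-4}<1.\qquad∎
$$
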